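\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Thresholds for random polytopes with heavy-tailed independent coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a non-degenerate even probability measure on $\R$, let $X$ have law $\mu$, and let $K_N$ be the convex hull of $N$ independent points with law $\mu_n=\mu^{\otimes n}$. We prove that $\E\,\mu_n(K_N)$ has a sharp threshold in $\ln N$ whenever $\E|X|\ln(e+|X|)<\infty$, and that no smaller power of the logarithm suffices. If $\mu$ satisfies this condition but has no exponential moment, its Cram\'er transform vanishes, and we bound the threshold on both sides by a subadditive envelope of the tail. In two cases we determine the critical number of points up to a factor $1+o(1)$. It equals $C/\mu([n\E|X|,\infty))$, with $C=\Gamma(1+1/\alpha)^\alpha$ for regularly varying tails of index $-\alpha<-1$, and with $C=e^{-\gamma_E}$ for the density proportional to $e^{-|x|^p}$, $0<p<1/2$. Here $\gamma_E$ is Euler's constant.
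\end{abstract}

\section{Introduction}

Throughout, $\mu\ne\delta_0$ is an even Borel probability measure on $\R$ and $X$ has law $\mu$. Take independent vectors $\vec X_0,\vec X_1,\ldots$ with law $\mu_n=\mu^{\otimes n}$ and put
$$K_N=\operatorname{conv}\{\vec X_1,\ldots,\vec X_N\},\qquad \tau_n=\min\{N:\vec X_0\in K_N\},$$
so that $\E\,\mu_n(K_N)=P(\tau_n\le N)$. For $\delta\in(0,\frac12)$ the upper and lower thresholds are
\begin{align*}
\varrho_1(\mu_n,\delta)&=\sup\{r:\E\,\mu_n(K_N)\le\delta\text{ for all }N\le e^r\},\\
\varrho_2(\mu_n,\delta)&=\inf\{r:\E\,\mu_n(K_N)\ge1-\delta\text{ for all }N\ge e^r\}.
\end{align*}
As in \cite{BC}, we say that $(\mu_n)$ has a \emph{sharp threshold around} $T_n$ if both quantities are asymptotic to $T_n$ for every $\delta$. Equivalently, $\ln\tau_n/T_n\to1$ in probability.

Pafis \cite{P} obtained a sharp threshold around $n\E\Lambda_\mu^*(X)$, where $\Lambda_\mu^*(x)=\sup_t(tx-\ln\E e^{tX})$ is the Cram\'er transform. He assumes an exponential moment and some regularity, notably the $\Lambda^*$-condition: $-\ln\mu([x,\infty))\sim\Lambda_\mu^*(x)$ at the end of the support. His main example is the measure $\nu_p$ with density proportional to $e^{-|x|^p}$, for $p\ge1$.

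What happens for $p<1$? More generally, call $\mu$ \emph{heavy-tailed} if $\E e^{tX}=\infty$ for all $t\ne0$. Then $\Lambda^*_\mu\equiv0$, so the Cram\'er transform does not tell us whether there is a sharp threshold or where it lies. Our main result shows that neither exponential moments nor regularity are needed.

\begin{theorem}\label{th:main}
Let $\mu\neq\delta_0$ be an even probability measure on $\R$ with
\begin{equation}\label{eq:LlogL}\E|X|\ln(e+|X|)<\infty.\end{equation}
Then $(\mu_n)$ has a sharp threshold.
\end{theorem}

The power of the logarithm is optimal. In particular, a finite mean is not enough.

\begin{theorem}\label{th:counter}
There is an even probability measure $\mu\ne\delta_0$ with $\E|X|\ln^\beta(e+|X|)<\infty$ for every $\beta<1$ such that $(\mu_n)$ has no sharp threshold.
\end{theorem}

To locate the threshold, let $\mu$ be heavy-tailed with $a=\E|X|<\infty$, and write $G(v)=P(|X|\ge v)$. We measure the loss in Markov's inequality by $\psi(v)=\ln\frac{a}{vG(v)}$, and define
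\begin{equation}\label{eq:Theta}
\Theta(s)=\ln\frac sa+\inf\Big\{\sum_{j=1}^k\psi(v_j):\ k\ge1,\ 0<v_j\le s,\ \sum_{j=1}^kv_j\ge s\Big\}.
\end{equation}

\begin{theorem}\label{th:location}
Let $\mu$ be even and heavy-tailed, and assume \eqref{eq:LlogL}. For every $\eps\in(0,\frac12)$, with probability tending to $1$,
$$(1-\eps)\,\Theta((1-\eps)an)\le\ln\tau_n\le(1+\eps)\,\Theta((1+\eps)an).$$
\end{theorem}

The geometry behind this formula is that of $\ell_1^n$. A typical point has $\ell_1$-norm close to $an$. To capture it one needs roughly $n$ sample points in each of which the exceptionally large coordinates have total size $an$. The infimum in \eqref{eq:Theta} is the logarithmic cost of one such point.

If $\Theta$ is regularly varying, Theorem~\ref{th:location} gives a sharp threshold around $\Theta(an)$. For lacunary tails its two bounds can differ by a constant factor however small $\eps$ is, and Theorem~\ref{th:main} needs a further argument.

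In Section~\ref{sec:p} we treat the $p$-measures and power tails. In parts (ii) and (iii) below it is $\tau_n$ itself that concentrates, and not only its logarithm.

\begin{theorem}\label{th:exact}
The following limits hold in probability, with $a_p=\Gamma(2/p)/\Gamma(1/p)$ and $\gamma_E$ Euler's constant.
\begin{enumerate}
\item[\rm(i)] If $\mu=\nu_p$ and $0<p<1$, then $\ln\tau_n/(a_pn)^p\to1$.
\item[\rm(ii)] If $\mu=\nu_p$ and $0<p<\frac12$, then $\tau_n\,\nu_p([a_pn,\infty))\to e^{-\gamma_E}$.
\item[\rm(iii)] If $\mu$ is even and $G$ is regularly varying of index $-\alpha$ with $\alpha>1$, then
$$\tau_n\,\mu([an,\infty))\to\Gamma(1+1/\alpha)^\alpha.$$
\end{enumerate}
\end{theorem}

We end the introduction with earlier work. The subject began with the volume thresholds of Dyer, F\"uredi and McDiarmid \cite{DFM} for the cube, which Gatzouras and Giannopoulos \cite{GG} extended to many compactly supported products. The formulation in terms of expected measure is due to Brazitikos, Giannopoulos and Pafis \cite{BGP}. After \cite{P}, Brazitikos and Chasapis \cite{BC} treated all products of log-concave measures. Brazitikos and Pafis \cite{BP} treated even measures with an atom at the endpoint and a class of discrete log-concave measures. They also found a polynomial threshold for lattice balls, and a product of non-identical factors with no threshold. For convex bodies see \cite{P2}. All the sharp thresholds for product measures in these papers assume an exponential moment.

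These works proceed through half-space depth. By a theorem of Hayakawa, Lyons and Oberhauser \cite{HLO}, depth determines the necessary number of points up to a factor $O(n)$. That loss is too large when $\tau_n$ is polynomial, so for heavy tails we construct convex combinations directly.

Gu\'edon, Litvak and Tatarko \cite{GLT} and Gu\'edon, Krahmer, K\"ummerle, Mendelson and Rauhut \cite{GKKMR} found large deterministic bodies inside heavy-tailed random polytopes, up to constant dilations. Lemma~\ref{lem:cross} is an inclusion of this kind. Thresholds for the rotationally invariant beta-prime laws appear in \cite{BCGTT}. It is shown in \cite{OS} that $O(n^2)$ points with Cauchy coordinates are typically not in convex position. In the plane, Hart, Rinott and Weiss \cite{HRW} proved that for a class of symmetric subexponential laws the hull is asymptotically a quadrilateral. Section~\ref{sec:p} uses a high-dimensional version of this picture. The principle that heavy-tailed sums deviate through a few large terms, and the truncated Chernoff bounds that express it, are classical \cite{N}.

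\section{Background and auxiliary results}

We write ``whp'' for ``with probability tending to $1$ as $n\to\infty$''. All asymptotic arguments remain valid along any infinite set of dimensions. For real $N$ we put $K_N=K_{\lfloor N\rfloor}$. The unit ball of $\ell_1^n$ is $B_1^n$, and $h_K$ and $\|\cdot\|_K$ are the support function and the gauge of $K$. The vector $x_I$ is $x$ with the coordinates outside $I$ set to zero. We view the vectors $\vec X_r=(X_{r1},\ldots,X_{rn})$ as the rows of a matrix.

We often use \emph{repetition}: if $K_N$ has a property preserved by enlargement with probability at least $\delta$, then $K_{lN}$ has it with probability at least $1-(1-\delta)^l$. Also, since $P(G(|X|)\le t)\le t$, every non-increasing $\phi\ge0$ satisfies
\begin{equation}\label{eq:unif}
\E\big[\phi(G(|X|));\,|X|>u\big]\le\int_0^{P(|X|>u)}\phi(t)\,dt.
\end{equation}

The half-space depth $\varphi_n(x)$ is the infimum of $\mu_n(H)$ over closed half-spaces $H\ni x$. We have
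\begin{equation}\label{eq:HLO}
P(x\in K_N)\le N\varphi_n(x),\qquad P(x\in K_N)\ge\tfrac12\ \text{ if }N\varphi_n(x)\ge3n+1.
\end{equation}
The first inequality is a union bound. The second is proved in \cite{HLO} for arbitrary distributions.

\begin{lemma}\label{lem:depth}
The depth depends only on the $|x_i|$ and is non-increasing in each of them. Moreover, $\varphi_{m+n}(x,y)\ge\varphi_m(x)\varphi_n(y)$. If $S_m$ is a sum of $m$ independent copies of $X$ and $t\ge0$, then $\varphi_m(t,\ldots,t)\ge P(S_m\ge mt)/m$.
\end{lemma}

\begin{proof}
By evenness, $\varphi_n(x)=\inf_{\theta\in[0,\infty)^n}P(\sum\theta_iX_{1i}\ge\sum\theta_i|x_i|)$. This gives monotonicity and, by independence, the product bound. If $\sum_{i\le m} y_i\ge mt$ and $\theta\in[0,\infty)^m$, averaging shows that one of the $m$ cyclic shifts $y'$ of $y$ has $\langle\theta,y'\rangle\ge t\sum\theta_i$. A union bound gives the last claim.
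\end{proof}

We can now remove the regularity assumptions from the theorem of \cite{P}.

\begin{proposition}\label{prop:light}
If $\mu$ is not heavy-tailed, then $\ln\tau_n/n\to\E\Lambda_\mu^*(X)\in(0,\infty)$ in probability.
\end{proposition}

\begin{proof}
For $x\ne0$ we have $0<\Lambda^*_\mu(x)\le\ln(2/G(|x|))$, so the expectation is positive and, by \eqref{eq:unif}, finite. Chernoff's bound $\varphi_n(x)\le\exp(-\sum\Lambda_\mu^*(x_i))$, the law of large numbers and \eqref{eq:HLO} give the lower bound on $\tau_n$.

Given $\eta>0$, use \eqref{eq:unif} to choose $b>0$ with $G(b)>0$ and $\E[\ln(2/G(|X|));|X|>b]\le\eta$. On $[0,b]$ the function $\Lambda^*_\mu$ is finite, convex and lower semicontinuous, hence continuous. Choose a finite grid in $(0,b]$, containing $b$, such that rounding up to the grid increases $\Lambda_\mu^*$ by at most $\eta$. Cram\'er's theorem \cite[Corollary 2.2.19]{DZ} says that $m^{-1}\ln P(S_m\ge mt)\to-\Lambda_\mu^*(t)$ for $t\ge0$. Hence $\varphi_m(t,\ldots,t)\ge c\,e^{-m(\Lambda_\mu^*(t)+\eta)}$ for all $m$ and all grid points $t$, with some $c>0$.

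Group the coordinates of $\vec X_0$ of modulus at most $b$ by their rounded modulus, and use $\varphi_1(x)\ge G(|x|)/2$ for each of the others. Lemma~\ref{lem:depth} gives $-\ln\varphi_n(\vec X_0)\le n(\E\Lambda^*_\mu(X)+4\eta)$ whp. Now apply \eqref{eq:HLO} and repetition.
\end{proof}

\begin{lemma}\label{lem:Theta}
Let $\mu$ be heavy-tailed with $a=1$. Then $\inf\psi>0$, and as $s\to\infty$,
$$\sup_{0<v\le s}\frac v{\psi(v)}=o(s),\qquad \ln s\le\Theta(s)=o(s).$$
\end{lemma}

\begin{proof}
We have $vG(v)\le\E\min(|X|,v)<1$, and $vG(v)\to0$ as $v\to\infty$. So $\psi$ is bounded away from zero and tends to infinity, which gives the first estimate. Next, $\Theta(s)\le\ln s+\lceil s/v\rceil\psi(v)$ for $v\le s$, and $\liminf_{v\to\infty}\psi(v)/v=0$ because $\mu$ is heavy-tailed.
\end{proof}

Our last tool is rejection sampling.

\begin{lemma}\label{lem:reject}
Let $Q$ be a probability measure with density $f$ with respect to $\mu_n$, and suppose that $Q(f>\kappa)\le\frac12$. One can couple $m$ independent vectors of law $Q$ with the sample so that all of them lie in $K_N$ with probability at least $1-mQ(f>\kappa)-2\kappa m/N$.
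\end{lemma}

\begin{proof}
The law $Q'=Q(\,\cdot\mid f\le\kappa)$ has a density $f'\le2\kappa$ and is at total variation distance $Q(f>\kappa)$ from $Q$. Accept $\vec X_r$ with probability $f'(\vec X_r)/(2\kappa)$. The accepted vectors are independent with law $Q'$, and the expected time of the $m$-th acceptance is $2\kappa m$. Apply Markov's inequality.
\end{proof}

\section{Proof of the main theorem}

In this section $\mu$ is heavy-tailed and satisfies \eqref{eq:LlogL}. By scaling we assume $a=1$. A \emph{scale} is a sequence $T=T(n)$ with $T=o(n)$ and $T\ge\frac12\ln n$ for large $n$. Given a scale, we put
$$u=n/T\to\infty$$
and write $\vec X_r=\vec Y_r+\vec Z_r$, where $\vec Y_r$ keeps the entries of modulus at most $u$. The non-zero entries of $\vec Z_r$ are called \emph{large}. Let $\sigma_i\in\{-1,1\}$ be the sign of $X_{0i}$, with $\sigma_i=1$ if $X_{0i}=0$. We begin with the upper threshold.

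\begin{lemma}\label{lem:rows}
Let $T$ be a scale and $N\le e^T$. For every $\eta>0$ there is $\eta'>0$ such that whp the following hold for all $1\le r\le N$.
\begin{enumerate}
\item[\rm(i)] The row $\vec X_r$ has at most $\eta T$ large entries, and $\|\vec Y_r\|_1\le2n$.
\item[\rm(ii)] If $|I^c|\le\eta'n$, then $\sum_{i\in I}\sigma_iY_{ri}\le\eta n$ and $\sum_{i\in I}|X_{0i}|\ge(1-\eta)n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|f(x)|\le\min(|x|,u)$. Since $\E\min(|X|,u)^2=o(u)$, for fixed $L$ we have $\E e^{Lf(X)/u}\le1+L\E f(X)/u+o(1/u)$. Taking $L=2/\zeta$, we get for every $\zeta>0$
$$P\Big(\sum_if(X_{ri})\ge n\E f(X)+\zeta n\Big)\le e^{-2T+o(T)},$$
which allows a union bound over $r$. The choices $f(x)=u\one_{|x|>u}$ and $f(x)=|x|\one_{|x|\le u}$ give (i). For (ii), write
$$\sum_{i\in I}\sigma_iY_{ri}\le\sum_i\sigma_iY_{ri}+\sum_i(|Y_{ri}|-R)_++R\eta'n.$$
Use evenness and the choices $f(x)=x\one_{|x|\le u}$ and $f(x)=(|x|-R)_+\one_{|x|\le u}$, taking $R$ large and then $\eta'$ small. The same truncation at $R$ and the law of large numbers handle $\vec X_0$.
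\end{proof}

The next proposition gives the upper threshold when $t<1$. When $t$ is slightly larger than $1$, it shows that the coefficients of any representation of $\vec X_0$ are spread out.

\begin{proposition}\label{prop:upper}
Let $T$ be a scale and $N\le e^T$. Fix $t,\eps,\eta>0$ and assume that $\Theta(tn)\ge(1+\eps)T$ for large $n$. Then whp every convex combination $\vec X_0=\sum_{r=1}^N\lambda_r\vec X_r$ satisfies
$$t\sum_{r:\,\lambda_r\le1/u}\lambda_r\ge1-\eta.$$
In particular, if $t<1$ then $\tau_n>N$ whp.
\end{proposition}

\begin{proof}
Put $s=tn$ and call a row \emph{exceptional} if $\|\vec Z_r\|_1\ge s$. For such a row the numbers $\min(|X_{ri}|,s)$, taken over the large entries, are admissible in \eqref{eq:Theta} and exceed $u$. Hence
$$\prod_{i:\,|X_{ri}|>u}\frac1{uG(|X_{ri}|)}\ge\frac{e^{\Theta(s)}}s.$$
Choose $\beta<1$ with $\beta(1+\eps)>1$. By \eqref{eq:unif},
$$\E\big[(uG(|X|))^{-\beta};|X|>u\big]\le\frac{(uG(u))^{1-\beta}}{(1-\beta)u}=o(1/u),$$
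so the $\beta$-th moment of the product is at most $e^{o(T)}$. The expected number of exceptional rows is therefore at most $s\exp(T-\beta(1+\eps)T+o(T))=o(u)$. Whp there are at most $u$ of them.

Given a convex combination, delete every column in which an exceptional row, or a row with $\lambda_r>1/u$, has a large entry. Let $I$ be the set of remaining columns. At most $2u$ rows are involved, so Lemma~\ref{lem:rows}(i) makes $|I^c|/n$ smaller than any prescribed constant. By Lemma~\ref{lem:rows}(ii), applied with $\eta/2$,
$$(1-\tfrac\eta2)n\le\sum_{i\in I}|X_{0i}|=\sum_r\lambda_r\sum_{i\in I}\sigma_i(Y_{ri}+Z_{ri})\le\tfrac\eta2n+tn\sum_{r:\,\lambda_r\le1/u}\lambda_r.\qedhere$$
\end{proof}

For the lower threshold we first find a cross-polytope inside $K_N$. It will absorb all approximation errors.

\begin{lemma}\label{lem:cross}
Let $T$ be a scale, let $v=v(n)\ge u$ satisfy $G(v)\ge e^{-T}/4$, and fix $\eps>0$. If $N\ge e^{(1+\eps)T}$, then $K_N\supseteq\frac v2B_1^n$ whp.
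\end{lemma}

\begin{proof}
Fix $i$ and a sign. Let $Q$ be $\mu_n$ conditioned on $\pm x_i\ge v$; its density is at most $8e^T$. Let $W$ be the average of $m=\lceil e^{\eps T/2}\rceil$ independent vectors of law $Q$. For $j\ne i$, truncation at $\sqrt m$ and \eqref{eq:LlogL} give
$$\E|W_j|\le m^{-1/4}+\E[|X|;|X|>\sqrt m]=o(1/T).$$
Thus whp $\pm W_i\ge v$ and $\sum_{j\ne i}|W_j|\le v/2$. By Lemma~\ref{lem:reject}, the hull of $O(me^T)$ sample points contains such a vector with probability at least $\frac12$. After $O(\ln n)=O(T)$ repetitions this holds whp for all $2n$ choices of $i$ and the sign. Then $h_{K_N}(\theta)\ge\frac v2\|\theta\|_\infty$ for all $\theta$.
\end{proof}

\begin{proposition}\label{prop:lower}
For fixed $t\in(1,2]$ and $\eps>0$, whp $\ln\tau_n\le(1+\eps)\Theta(tn)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:Theta}, $T=\Theta(tn)$ is a scale. For those $n$ with $G(3n)\ge e^{-T}/4$, Lemma~\ref{lem:cross} with $v=3n$ gives the result, since $\|\vec X_0\|_1\le\frac32n$ whp. We may therefore assume that $G(3n)<e^{-T}/4$.

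Choose $tn\ge v_1\ge\cdots\ge v_k$ with $\sum v_j\ge tn$ and $\sum\psi(v_j)\le T-\ln n$. Then $G(v_j)=e^{-\psi(v_j)}/v_j\ge e^{-T}/2$, and so
\begin{equation}\label{eq:band}P(v_j\le|X|<3n)\ge G(v_j)/2.\end{equation}
By Lemma~\ref{lem:Theta}, if $\omega\to\infty$ slowly enough then the $v_j\le\omega u$ have sum $o(u)T=o(n)$. Discard them. We now have $v_k/u\to\infty$ and $\sum v_j\ge(t-o(1))n$.

For $x\in\R^n$ let $J=\{i:|x_i|>u\}$. By \eqref{eq:LlogL}, $G(u)=o(1/(u\ln u))$. Hence \eqref{eq:unif} gives $\E[\ln(2/G(|X|));|X|>u]=o(1/u)$. By Markov's inequality and the law of large numbers, it suffices to capture whp an arbitrary deterministic sequence of points $x$ with
$$\|x\|_1\le(1+o(1))n,\qquad\sum_i|x_i|\ln(e+|x_i|)=O(n),\qquad\sum_{i\in J}\ln\frac2{G(|x_i|)}=o(T).$$

\emph{Step 1: the coordinates outside $J$.} Fix $\rho\in(1,t)$ and put $y=\rho x_{J^c}$ and $v_0=\sqrt{uv_k}$. Order the support of $y$ by decreasing $|y_i|$. Cut it into consecutive blocks $B_0,\ldots,B_l$, each as long as possible subject to $\|y_{B_j}\|_1\le v_j$. Every block except the last has $\|y_{B_j}\|_1\ge v_j-2u=(1-o(1))v_j$. As $\rho<t$, the procedure ends with $l\le k$. For $j\ge1$ the number $w_j=\max_{B_j}|y_i|$ is at most $\min_{B_{j-1}}|y_i|$, whence
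\begin{equation}\label{eq:entropy}
l\le\sum_{j=1}^l\ln(e+w_j)\le\frac2{v_0}\sum_i|y_i|\ln(e+|y_i|)=o(T).
\end{equation}

Define a law $Q$ as follows. Independently for $j=1,\ldots,l$, select at most one index in $B_j$, choosing $i$ with probability $|y_i|/v_j$. Give the selected coordinate a modulus $V$ distributed as $|X|$ conditioned on $[v_j,3n)$, and a random sign with conditional mean $\sign(y_i)v_j/V$. The unselected coordinates are independent, with law $\mu$ conditioned on $[-u,u]$.

The mean of $Q$ is $y-y_{B_0}$, and $\int\|z\|_2^2\,dQ(z)\le nu+9n^2l=O(n^2T)$. The selected coordinates are exactly those of modulus above $u$. Hence, by \eqref{eq:band} and \eqref{eq:entropy},
$$\frac{dQ}{d\mu_n}\le(1-G(u))^{-n}\prod_{j=1}^l\max\Big\{1,\frac{4w_j}{v_jG(v_j)}\Big\}\le\frac{e^{T+o(T)}}n.$$
The average of $\lceil nT^4\rceil$ independent vectors of law $Q$ has expected $\ell_1$-distance $O(nT^{-3/2})=o(u)$ from its mean. Let $N_1=e^{(1+\eps/2)T}$. By Lemmas~\ref{lem:reject} and~\ref{lem:cross}, whp
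$$y\in K_{N_1}+(v_0+u)B_1^n\qquad\text{and}\qquad\tfrac{v_1}2B_1^n\subseteq K_{N_1}.$$
Since $v_0+u=o(v_1)$, we obtain $y\in\rho K_{N_1}$, that is, $x_{J^c}\in K_{N_1}$.

\emph{Step 2: the coordinates in $J$.} For $\varsigma\in\{-1,1\}^J$, condition $\mu_n$ on the set of $z$ with $\varsigma_iz_i\ge|x_i|$ for all $i\in J$. The resulting law has density at most $e^{o(T)}$, and its marginal on $J^c$ is unchanged. By Step 1 and Lemma~\ref{lem:reject}, with probability at least $\frac12$ the hull of $N_1e^{o(T)}$ sample points contains a point $z^\varsigma$ of this set that agrees with $x$ on $J^c$. Since $|J|=o(T)$, after $\lceil T\rceil$ repetitions this holds whp for all $\varsigma$. For each $\theta$, matching $\varsigma$ to the signs of $\theta$ gives $\langle\theta,z^\varsigma\rangle\ge\langle\theta,x\rangle$. So $x$ lies in the convex hull of the points $z^\varsigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:location}]
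Use Proposition~\ref{prop:upper} with $t=1-\eps$ and $T=(1-\eps)\Theta(tn)$, and Proposition~\ref{prop:lower} with $t=1+\eps$.
\end{proof}

It remains to deal with dimensions near which $\Theta$ jumps. We show that a bounded change of measure in each row pushes a captured point outwards by more than the random fluctuations of $\vec X_0$.

\begin{proposition}\label{prop:boost}
Fix $\delta,\eps\in(0,1)$. If integers $N=N(n)$ satisfy $P(\tau_n\le N)\ge\delta$ along an infinite set of dimensions, then $P(\tau_n\le N^{1+\eps})\to1$ along this set.
\end{proposition}

\begin{proof}
It suffices to find in every subsequence a further subsequence along which the conclusion holds. Put $T=\ln N$. By Proposition~\ref{prop:lower}, we may assume that for every fixed $t\in(1,2]$,
\begin{equation}\label{eq:critical}\Theta(tn)>(1+\eps/2)T\quad\text{for all large }n.\end{equation}
Together with Theorem~\ref{th:location} and Lemma~\ref{lem:Theta}, this shows that $T$ is a scale. Write $K=K_{N^{1+\eps/2}}$ and $c=\eps/12$.

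\emph{Step 1: a cross-polytope of size $n$.} By Proposition~\ref{prop:upper}, $\Theta(s)<(1+c)T$ for $s=(1-c)n$ and large $n$. Take admissible $v_j$ with $\ln s+\sum\psi(v_j)\le(1+c)T$.

Suppose that all $v_j\le cn$. Order them by increasing $\psi(v_j)/v_j$ and take the shortest initial segment with sum at least $2cn$. Its sum is at most $3cn$, so it accounts for at most a fraction $3c/(1-c)$ of $\sum\psi(v_j)$. Appending a second copy of the segment gives $\Theta((1+c)n)\le(1+6c)T$ for large $n$, contrary to \eqref{eq:critical}.

So some $v_j$ exceeds $cn$, and $G(cn)\ge e^{-\psi(v_j)}/s\ge e^{-(1+c)T}$. Lemma~\ref{lem:cross}, with the scale $(1+c)T$, gives
\begin{equation}\label{eq:bigcross}K\supseteq\tfrac12cnB_1^n\quad\text{whp}.\end{equation}

\emph{Step 2: a set of captured points.} Let $\eta=c/48$ and fix $R\ge1$ with $\E[|X|;|X|>R]<\eta$. Write $\bar x_i=x_i\one_{|x_i|\le R}$. Call a sample of size $N$ \emph{good for $x$} if the following two conditions hold:
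\begin{itemize}
\item each row has at most $T$ large entries and satisfies $\|\vec Y_r\|_1\le2n$;
\item $x$ is a convex combination of the rows in which the coefficients exceeding $1/u$ have sum at most $\eta/R$.
\end{itemize}
Let $\mathcal A$ be the set of $x$ with $\|x-\bar x\|_1\le\eta n$ for which the sample is good with probability at least $\delta/4$. By \eqref{eq:critical}, Proposition~\ref{prop:upper} applies with $t$ arbitrarily close to $1$. With Lemma~\ref{lem:rows}, it shows that the sample is good for $\vec X_0$ with probability at least $\delta-o(1)$. Hence $\mu_n(\mathcal A)\ge\delta/2$ for large $n$.

\emph{Step 3: the size of the fluctuations.} Let $w$ be the largest power of two in $[1,n]$ such that $nP(w/2<|X|\le w)\ge(\ln n)^{-2}$. As $\mu$ has unbounded support, $w$ exists for large $n$ and $w\to\infty$. Summing over dyadic intervals,
$$nP(|X|>w)\le\frac{\log_2n}{(\ln n)^2}+nG(n/2)\to0.$$
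Define
$$g(z)=\min(|z|/b,1)\one_{\{R/\eta<|z|\le w\}},\qquad D=n\E[|X|g(X)],$$
where $b>0$ is chosen so that $n\E g(X)^2=1$. Since $P(R/\eta<|X|\le w)$ is bounded away from zero, such a $b$ exists by continuity, and $b\ge c_0\sqrt n$ with $c_0>0$ independent of $n$. We have
\begin{equation}\label{eq:D}b\le D=o(n),\qquad w\le2D(\ln n)^2.\end{equation}
Indeed, $|z|\ge bg(z)$ gives $D\ge b$, and dominated convergence gives $D=o(n)$. The last bound is clear if $w\le2b$. Otherwise $g=1$ on $(w/2,w]$, and it follows from the definition of $w$.

Let $F(x)$ be the $\ell_1$-distance from $x$ to $\mathcal A$. Let $\widetilde X$ keep those coordinates of $\vec X_0$ whose modulus is at most $\min(b,w)$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
$$\operatorname{Var}F(\widetilde X)\le n\E[X^2;|X|\le\min(b,w)]\le n(R/\eta)^2+b^2=O(D^2).$$
Whp no coordinate of $\vec X_0$ exceeds $w$ in modulus, and $n\E[|X|;b<|X|\le w]\le D$. Thus, for $L\ge1$, we have $|F(\vec X_0)-\E F(\widetilde X)|<LD/2$ outside an event of probability $C/L+o(1)$, where $C$ does not depend on $L$ or $n$. Since $F=0$ on $\mathcal A$, it follows for large fixed $L$ that
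\begin{equation}\label{eq:near}P(F(\vec X_0)<LD)\ge1-C/L-o(1).\end{equation}

\emph{Step 4: pushing outwards.} Fix such an $L$ and put
$$A=8LR/c,\qquad\gamma=\frac{AD}{Rn}\to0,\qquad\pi=A\E g(X).$$
The definition of $g$ gives $\pi\le\eta\gamma$ and $\pi\le A/\sqrt n$. Let $x\in\mathcal A$; all estimates below are uniform in $x$.

Take $M=\lceil T^4\rceil$ independent auxiliary samples of size $N$, and denote all their rows by $\vec X_r$. Whp at least $\delta M/8$ of these samples are good for $x$. Averaging over the good ones gives a convex combination $x=\sum\lambda_r\vec X_r$ of their rows. Apart from a set $H$ of rows of total weight at most $\eta/R$, all its coefficients are at most $8/(\delta Mu)$.

Let $\zeta_{ri}$ be independent of each other and of these samples, with law
$$(1-\pi)\delta_0+Ag(z)\big(1+\sign(z)\bar x_i/R\big)\,d\mu(z).$$
Then $\E\zeta_{ri}=\gamma\bar x_i$, $\E|\zeta_{ri}|=R\gamma$ and $\E\zeta_{ri}^2\le wR\gamma$. Put $X'_{ri}=\zeta_{ri}$ if $\zeta_{ri}\ne0$ and $|X_{ri}|\le u$, and $X'_{ri}=X_{ri}$ otherwise. Thus
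$$\vec X'_r=\vec X_r+\zeta_r-\Delta_r,\qquad\Delta_{ri}=\zeta_{ri}\one_{|X_{ri}|>u}+Y_{ri}\one_{\zeta_{ri}\ne0}.$$
Taking expectations over the $\zeta_{ri}$ only, we get
\begin{align*}
\E\Big\|\sum_r\lambda_r\Delta_r\Big\|_1&\le TR\gamma+2n\pi\le(2\eta+o(1))\gamma n,\\
\E\Big\|\sum_{r\in H}\lambda_r(\zeta_r-\gamma\bar x)\Big\|_1&\le\frac\eta R\cdot2R\gamma n=2\eta\gamma n,\\
\E\Big\|\sum_{r\notin H}\lambda_r(\zeta_r-\gamma\bar x)\Big\|_1&\le n\sqrt{\frac{8wR\gamma}{\delta Mu}}=O\Big(\sqrt{\frac{wT}{DM}}\Big)\gamma n=o(\gamma n).
\end{align*}
The last step uses \eqref{eq:D} and $\ln n\le2T$. Since $\|x-\bar x\|_1\le\eta n$, the point $y=\sum\lambda_r\vec X_r'$ satisfies $\E\|y-(1+\gamma)x\|_1\le6\eta\gamma n$ for large $n$. Hence, with probability at least $\frac12-o(1)$,
\begin{equation}\label{eq:push}\|y-(1+\gamma)x\|_1\le c\gamma n/4.\end{equation}

Unconditionally, the $MN$ modified rows are independent. Their common law $Q$ has density $f(z)=\prod_if_i(z_i)$ with respect to $\mu_n$, where
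$$f_i(z)=1-\pi\one_{|z|\le u}+P(|X|\le u)Ag(z)\big(1+\sign(z)\bar x_i/R\big).$$
We have $\int(f_i-1)\,d\mu=0$, $|f_i-1|\le2A$ and $\int(f_i-1)^2d\mu\le5A^2/n$. So $\int f^kd\mu_n\le(1+O(1/n))^n=O(1)$ for each fixed integer $k\ge2$. Taking $k$ large gives $Q(f>N^{\eps/4})=O(N^{-2})$. By Lemma~\ref{lem:reject}, we can couple the modified rows with the original sample so that whp they all lie in $K$. In that case $y\in K$.

\emph{Step 5: conclusion.} Suppose that $F(x')<LD$, and choose $x\in\mathcal A$ with $\|x'-x\|_1\le LD$. Then $(1+\gamma)\|x'-x\|_1\le2LD=c\gamma n/4$. By \eqref{eq:push} and \eqref{eq:bigcross}, with probability at least $\frac12-o(1)$,
$$(1+\gamma)x'\in K+\tfrac12c\gamma nB_1^n\subseteq(1+\gamma)K.$$
By repetition, $x'\in K_{N^{1+\eps}}$ whp, uniformly over such $x'$. Now use \eqref{eq:near} and let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
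By Proposition~\ref{prop:light} we may assume that $\mu$ is heavy-tailed. Let $N_n$ be the least integer with $P(\tau_n\le N_n)\ge\frac12$. By Theorem~\ref{th:location}, it is finite for large $n$ and tends to infinity. Proposition~\ref{prop:boost} gives $\tau_n\le N_n^{1+\eps}$ whp. If $P(\tau_n\le N_n^{1-\eps})$ were bounded away from zero along a subsequence, the same proposition would give $P(\tau_n\le N_n^{1-\eps^2})\to1$ along it. This contradicts the minimality of $N_n$. So there is a sharp threshold around $\ln N_n$.
\end{proof}

\section{Thresholds for the $p$-measures and for power tails}\label{sec:p}

We no longer normalize $a$. For $\nu_p$, direct integration gives $a=a_p$ and $G(v)\sim c_pv^{1-p}e^{-v^p}$ with $c_p>0$.

\begin{proof}[Proof of Theorem~\ref{th:exact}\,(i)]
Since $\psi(v)\sim v^p$, the choice $k=1$ in \eqref{eq:Theta} gives $\Theta(s)\le(1+o(1))s^p$. As $\inf\psi>0$ and $p<1$, we also have $\psi(v)\ge(1-o(1))vs^{p-1}$ uniformly over $0<v\le s$. Thus $\Theta(s)\sim s^p$, and Theorem~\ref{th:location} applies.
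\end{proof}

For (ii) and (iii) we compute the gauge of $x=\vec X_0$. Changing the signs of columns does not alter the law of the sample, so we assume that all $x_i\ge0$. Put $M_i=\max_{1\le r\le N}X_{ri}$. We shall see that $\|x\|_{K_N}$ is close to $\sum x_i/M_i$, its value for the cross-polytope with vertices $\pm M_ie_i$.

In this section $u$ is a level to be chosen, and an entry is \emph{large} if its modulus is at least $u$. As before, $\vec Y_r$ is the row with its large entries set to zero. A row is \emph{solitary} if it has exactly one large entry. Let $I$ be the set of columns all of whose large entries lie in solitary rows. A union bound gives
\begin{equation}\label{eq:Ic}\E\|x_{I^c}\|_1=a\,\E|I^c|\le aNn^2G(u)^2.\end{equation}
Let $\mathcal F$ be generated by $x$ and by the positions and values of the large entries. Given $\mathcal F$, the other entries are independent with law $\mu$ conditioned on $(-u,u)$. The symbols $O_P$ and $o_P$ denote bounds in probability.

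\begin{lemma}\label{lem:gauge}
Suppose that $\E|X|^q<\infty$ for some $q\in(1,2]$, that $u=O(n)$ and $n^{1+1/q}=o(u^2)$, and that $NG(u)\ge n^c$ for some $c>0$. Then whp all $M_i\ge u$, and with $\theta_i=\one_I(i)/M_i$,
$$\frac{\langle\theta,x\rangle}{h_{K_N}(\theta)}\le\|x\|_{K_N}\le\langle\theta,x\rangle+O_P\Big(\frac{n^{2+1/q}}{u^3}+\frac{Nn^3G(u)^2}{u^2}\Big).$$
Moreover, $\langle\theta,\vec X_r\rangle\le1+\langle\theta,\vec Y_r\rangle$ for $1\le r\le N$.
\end{lemma}

\begin{proof}
Independent symmetric variables satisfy $\E|\sum\xi_j|^q\le\sum\E|\xi_j|^q$ \cite{vBE}. So, for fixed coefficients,
\begin{equation}\label{eq:noise}\E\Big[\Big\|\sum\lambda_r\vec Y_r\Big\|_1\,\Big|\,\mathcal F\Big]\le Cn\|\lambda\|_q.\end{equation}
The assumptions imply $nG(u)\to0$. For each column and sign, the number of solitary rows whose large entry has that column and sign is therefore binomial with mean at least $n^c/4$. Whp we can choose, in an $\mathcal F$-measurable way, $\lceil\ln^2n\rceil$ disjoint families of solitary rows, each containing one row $V_j^\pm$ for every column $j$ and sign. In particular all $M_i\ge u$.

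Fix a family and one of its rows $V_i^\pm=\pm ve_i+z$, where $v\ge u$ and $z_i=0$. For each $j\ne i$, cancel $z_j$ with the large entry of $V_j^+$ or $V_j^-$, using a coefficient in $[0,|z_j|/u]$. The resulting non-negative combination is $\pm ve_i+z'$. Conditioning also on $z$ and using \eqref{eq:noise}, we get $\E[\|z'\|_1\mid\mathcal F]=O(n^{1+1/q}/u)=o(u)$. The total weight of the combination has conditional expectation at most $1+an/u$. So with conditional probability at least $\frac12$ we have $\|z'\|_1\le u/2$ and total weight at most $C'n/u$. Whp this happens in some family for every $i$ and both signs. Comparing support functions,
\begin{equation}\label{eq:inradius}K_N\supseteq\frac{u^2}{2C'n}B_1^n.\end{equation}

For $i\in I$ let $r(i)$ be the first row attaining $M_i$. These rows are solitary, hence distinct, and
$$x=\sum_{i\in I}\frac{x_i}{M_i}\vec X_{r(i)}-\sum_{i\in I}\frac{x_i}{M_i}\vec Y_{r(i)}+x_{I^c}.$$
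The first sum has gauge at most $\langle\theta,x\rangle$. By \eqref{eq:noise} and \eqref{eq:Ic}, the rest has $\ell_1$-norm $O_P(n^{1+1/q}/u+Nn^2G(u)^2)$. Now \eqref{eq:inradius} gives the upper bound, and the lower bound is duality. Finally, each row has at most one large entry in the columns of $I$, and that entry contributes at most $1$ to $\langle\theta,\vec X_r\rangle$.
\end{proof}

In both remaining proofs we put $s=an$, fix $t>0$, and take $N=\lfloor t/\mu([s,\infty))\rfloor$.

\begin{proof}[Proof of Theorem~\ref{th:exact}\,(iii)]
Choose $1<q<\min(\alpha,2)$ and $u=n^{1-\eps}$ with $\eps>0$ small. Then $N=n^{\alpha+o(1)}$ and $NG(u)=n^{\alpha\eps+o(1)}$, so Lemma~\ref{lem:gauge} applies. Its two error terms are $n^{1/q-1+3\eps}$ and $n^{1-\alpha+2\eps(\alpha+1)+o(1)}$, and both tend to zero.

For fixed $y>0$ we have $P(M_i<s/y)\to e^{-ty^\alpha}$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, this probability is at most $e^{-cy}$ for $1\le y\le s/u$ and large $n$, with some $c>0$. Hence whp all $M_i\ge s/\ln^2n$. Moreover, the variables $(s/M_i)\one_{M_i\ge u}$ have uniformly bounded moments, and they are independent of each other and of $x$. By \eqref{eq:Ic}, the columns outside $I$ contribute $o_P(1)$ to $\sum x_i/M_i$. The weak law of large numbers gives, in probability,
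$$\langle\theta,x\rangle\to\int_0^\infty e^{-ty^\alpha}dy=t^{-1/\alpha}\Gamma(1+1/\alpha).$$

Given $\mathcal F$, the sum $\langle\theta,\vec Y_r\rangle$ has independent centered terms bounded by $u\ln^2n/s$, and its variance is at most $anu\ln^4n/s^2$. Both quantities are $O(n^{-\eps/2})$. Since $N$ is polynomial in $n$, Bernstein's inequality and a union bound give $h_{K_N}(\theta)\le1+o_P(1)$.

Thus $\|x\|_{K_N}\to t^{-1/\alpha}\Gamma(1+1/\alpha)$ in probability. Consequently $P(\tau_n\le N)$ tends to $1$ if $t>\Gamma(1+1/\alpha)^\alpha$, and to $0$ if $t<\Gamma(1+1/\alpha)^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}\,(ii)]
Put $d=s^{1-p}/p$ and $u=s-10d\ln n$. As $p<\frac12$, we have $n^{-1/2}=o(d/s)$. The asymptotics of $G$ give, uniformly over $|y|\le10\ln n$,
$$N\mu([s+dy,\infty))=(t+o(1))e^{-y}.$$
In particular $NG(u)\sim2tn^{10}$, while $G(u)$ decays faster than any power of $n$. So whp $I^c=\emptyset$, and Lemma~\ref{lem:gauge} applies with $q=2$ and error $O_P(n^{-1/2})$.

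The variables $\xi_i=(M_i-s)/d$ satisfy $P(\xi_i<y)=\exp(-(t+o(1))e^{-y})$ in the same range. Whp they all lie in $[-\ln n,2\ln n]$. Truncated to this interval, they have uniformly bounded moments and converge to a Gumbel law with mean $\ln t+\gamma_E$. Expanding $1/M_i$ and using $\sum x_i=s+O_P(\sqrt n)$, we obtain
\begin{equation}\label{eq:gumbel}\langle\theta,x\rangle=1-\frac ds\big(\ln t+\gamma_E+o_P(1)\big).\end{equation}

It remains to prove that $h_{K_N}(\theta)\le1+o_P(d/s)$. We condition on $\mathcal F$ and work on the event that all $M_i\ge s':=s-d\ln n$. There are $O_P(n^{11})$ rows with a large entry. By the Khintchine and Minkowski inequalities, the $2k$-th moment of $\langle\theta,\vec Y_r\rangle$ is $O(n^{-k})$ for every fixed $k$. Taking $k(1-2p)>11$, we see that $\langle\theta,\vec X_r\rangle\le1+o_P(d/s)$ simultaneously for these rows.

In any other row, the entries are independent copies of a variable $Y$ distributed as $X$ given $|X|<u$. Let $\beta=u^{p-1}-6(\ln n)/u$, which is positive for large $n$. On $[0,u/2]$ we have $\beta y\le2^{p-1}y^p$, and on $[u/2,u]$ we have $\beta y-y^p\le-3\ln n$. Hence $\E Y^2e^{\beta|Y|}=O(1)$, and so $\E\cosh(\beta Y)\le1+O(\beta^2)$. Since $0\le s'\theta_i\le1$,
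$$P(\langle\theta,\vec X_r\rangle>1\mid\mathcal F)\le\exp(-\beta s'+O(n\beta^2)).$$
Here $n\beta^2=O(n^{2p-1})\to0$, and for large $n$
$$\beta s'=s^p+\Big(\frac{9-10p}p-6+o(1)\Big)\ln n\ge s^p+\ln n.$$
As $N\le e^{s^p}$ for large $n$, whp none of these rows has $\langle\theta,\vec X_r\rangle>1$.

Therefore $\|x\|_{K_N}$ also has the expansion \eqref{eq:gumbel}. So $P(\tau_n\le N)$ tends to $1$ if $t>e^{-\gamma_E}$, and to $0$ if $t<e^{-\gamma_E}$.
\end{proof}

\section{An integrable measure without a sharp threshold}

In the following example $\vec X_0$ has a Poisson number of huge coordinates, and each of them costs a factor of order $n$ in depth.

\begin{proof}[Proof of Theorem~\ref{th:counter}]
Choose integers $n_k$ with $n_1$ large and $n_{k+1}\ge\exp(\exp n_k)$. Put
$$b_k=\frac{n_k(\ln\ln n_k)^3}{\ln n_k}\le n_k.$$
Let $\mu$ give mass $1/(2n_k)$ to each of $\pm b_k$ and the remaining mass to $0$. For every $\beta<1$,
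$$\E|X|\ln^\beta(e+|X|)=\sum_k\frac{(\ln\ln n_k)^3}{\ln n_k}\ln^\beta(e+b_k)<\infty.$$

Let $n=n_k\to\infty$ and fix $\eps>0$. Whp no coordinate of $\vec X_0$ exceeds $b_k$ in modulus. The number $J$ of coordinates of modulus $b_k$ converges to a Poisson law with mean $1$.

Suppose that $J=0$, so that $\|\vec X_0\|_\infty\le b_{k-1}\le\ln\ln n$. Put $l=\lceil\ln n/(\ln\ln n)^2\rceil$, so that $lb_k\ge n\ln\ln n$. Consider the event that exactly $l$ of the summands of $S_n$ equal $b_k$, while the others have smaller modulus and a non-negative sum. By evenness,
$$P(S_n\ge n\ln\ln n)\ge\frac12\binom nl(2n)^{-l}(1-G(b_k))^{n}\ge c(2l)^{-l}=n^{-o(1)}.$$
Lemma~\ref{lem:depth} gives $\varphi_n(\vec X_0)\ge n^{-1-o(1)}$. By \eqref{eq:HLO} and repetition,
$$P(\tau_n\le n^{2+\eps})\ge e^{-1}-o(1).$$

Suppose instead that $J\ge3$. By symmetry we may assume that the first three coordinates equal $b_k$. The half-space $\{z_1+z_2+z_3\ge3b_k\}$ contains $\vec X_0$ and has measure at most $n^{-3}+3G(b_{k+1})=O(n^{-3})$. By \eqref{eq:HLO},
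$$P(\tau_n>n^{3-\eps})\ge1-\frac5{2e}-o(1).$$

Both $e^{-1}$ and $1-5/(2e)$ exceed $1/20$. Hence $\varrho_1(\mu_n,\frac1{20})\le(2+o(1))\ln n$ and $\varrho_2(\mu_n,\frac1{20})\ge(3-o(1))\ln n$ along $n=n_k$, and there is no sharp threshold.
\end{proof}

\end{document}
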